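# Weakly Convex Sets with Discontinuous Metric Projection in Fully 3-Convex Spaces

Claude

*Autonomous unpublished manuscript*

An argument of Ivanov shows that in a Banach space with a fully 2-convex norm, the metric projection onto a closed weakly convex set is single-valued and continuous on the corresponding tube. We prove that the number 2 cannot be increased. Every infinite-dimensional superreflexive space has an equivalent fully 3-convex norm and a Chebyshev set which is weakly convex with respect to (w.r.t.) all balls, but whose metric projection is discontinuous on a dense subset of its complement. In the separable case there is also an example with a Gâteaux differentiable norm, in which the assertions about the set are restricted to the unit ball and the unit tube. A parallel example is given for the infimal convolution problem.

Keywords: Weak convexity, metric projection, fully k-convex norm, Chebyshev sun, infimal convolution

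2020 Mathematics Subject Classification: 41A65, 46B03, 46B20, 49J52

## 1. Introduction

Throughout, $E$ is a real Banach space, $\mathfrak B_r$ is its closed ball of radius $r$ centered at $0$, and $\langle p,x\rangle$ is the duality pairing. For a nonempty closed set $A\subset E$ we put

$$\varrho(x,A)=\inf_{a\in A}\|x-a\|,\qquad P(x,A)=\{a\in A\mid \|x-a\|=\varrho(x,A)\},$$

$$U^r(A)=\{x\in E\mid 0<\varrho(x,A)<r\}.$$

Following [9], we call $A$ *weakly convex* w.r.t. $\mathfrak B_r$ if for all $a\in A$ and all unit vectors $z$

$$\big(\exists t>0:\ a\in P(a+tz,A)\big)\ \Longrightarrow\ a\in P(a+rz,A).$$

The set $A$ is *Chebyshev* if $P(x,A)$ is a singleton for every $x$. A Chebyshev set which is weakly convex w.r.t. all balls is known as a *Chebyshev sun* [13].

Weak convexity goes back to Federer's sets of positive reach [8]. Its basic feature is that it is equivalent to continuity of the metric projection on a tube. Results of this kind were obtained in Hilbert spaces by Clarke, Stern and Wolenski [4] and by Poliquin, Rockafellar and Thibault [11]. Uniformly convex and uniformly smooth spaces were treated in [1], [2]. Ivanov [9] dispensed with smoothness and allowed nonsymmetric unbounded quasiballs in place of balls.

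The lemmas of [9] use less than uniform convexity. According to Fan and Glicksberg [6], a norm is *fully $k$-convex* if every sequence $\{x_i\}\subset\mathfrak B_1$ with

$$\lim_{i_1,\dots,i_k\to\infty}\|x_{i_1}+\dots+x_{i_k}\|=k$$

converges. This condition weakens as $k$ grows. For each $k\ge2$ it implies reflexivity, strict convexity and the Kadec property (weakly convergent sequences in the unit sphere with limit in the sphere converge in norm). For balls, the results of [9] give the following.

**Proposition 1.1.** *For a nonempty closed set $A\subset E$ consider the statements:*

(*i*) *$A$ is weakly convex w.r.t. $\mathfrak B_1$;*

(*ii*) *$P(\cdot,A)$ is single-valued and continuous on $U^1(A)$.*

*If $E$ is reflexive, strictly convex and Kadec, then* (*ii*) $\Rightarrow$ (*i*). *If the norm is fully 2-convex, then* (*i*) $\Rightarrow$ (*ii*).

The first implication is Lemma 6.5 of [9]. For the second, Lemma 5.5 of [9] states the existence of nearest points, and its proof also gives continuity. Indeed, let $x_i\to x\in U^1(A)$, $a_i\in P(x_i,A)$, $z_i=(x_i-a_i)/\|x_i-a_i\|$ and $t=\varrho(x,A)$. Then

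$$1\le\|a_i+z_i-a_j\|\le\|(1-t)z_i+tz_j\|+o(1),$$

so $\{a_i\}$ converges by [9, Lemma 4.7]. Interlacing such sequences gives (*ii*).

Thus the two implications rest on different assumptions. For convex sets the weaker assumption already gives (*ii*), see [7]. It is natural to ask whether it suffices for weakly convex sets too. We show that even full 3-convexity does not.

The earlier examples of discontinuous projections known to us do not answer this question. Brown's subspace [3] lies in a reflexive strictly convex space, which necessarily fails the Kadec property. The nonconvex Chebyshev sets recently found in Hilbert spaces [14] have discontinuous projections, but by Proposition 1.1 they are not weakly convex w.r.t. any $\mathfrak B_r$ for which $U^r(A)$ contains a discontinuity.

Asymptotically flat segments in a sphere are a standard means of separating rotundity properties, see [12]. Our spheres contain short arcs of this kind. The main task is to construct a weakly convex set whose normals run through these arcs. Weak convexity forces any two of the arcs to be almost supported by a common functional. We arrange that three of them are not.

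Sections 2 and 3 contain the statements. In Sections 4 and 5 we build two models in $c_0$. They are transferred to a superreflexive space in Section 6, and the norm is defined in Section 7. The theorems are proved in Sections 8 and 9.

## 2. Weakly convex sets

Every superreflexive space has an equivalent norm which is both uniformly convex and uniformly smooth (see [5]). We start from any such norm $|\cdot|$. In the conclusions below, balls, distances and projections refer to the new norm $\|\cdot\|$.

**Theorem 2.1.** *Let $(E,|\cdot|)$ be an infinite-dimensional uniformly convex and uniformly smooth Banach space, and let $\varepsilon>0$. There exist a norm $\|\cdot\|$ with $\|x\|\le|x|\le(1+\varepsilon)\|x\|$ and a nonempty closed set $A\ne E$ such that*

(*i*) *the norm $\|\cdot\|$ is fully 3-convex and its dual norm is Fréchet differentiable off the origin;*

(*ii*) *$A$ is a Chebyshev set, weakly convex w.r.t. $\mathfrak B_r$ for every $r>0$;*

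(*iii*) *$P(\cdot,A)$ is discontinuous at every point of a dense subset of $E\setminus A$.*

This norm cannot be smooth, because suns in a smooth space are convex [13]. For a fixed radius, however, smoothness does not restore continuity.

**Theorem 2.2.** *Let $E$ and $\varepsilon$ be as in Theorem 2.1, and let $E$ be separable. There exist a norm $\|\cdot\|$ with $\|x\|\le|x|\le(1+\varepsilon)\|x\|$ and a nonempty closed set $A\ne E$ such that*

(*i*) *the norm $\|\cdot\|$ is fully 3-convex and Gâteaux differentiable off the origin, and its dual norm is Fréchet differentiable off the origin;*

(*ii*) *$A$ is weakly convex w.r.t. $\mathfrak B_1$, and on $U^1(A)$ the mapping $P(\cdot,A)$ is single-valued and the function $\varrho(\cdot,A)$ is Gâteaux differentiable;*

(*iii*) *$P(\cdot,A)$ is discontinuous at every point of a dense subset of $U^1(A)$.*

**Remark 2.3.** These examples are extremal in several respects. The norm cannot be fully 2-convex by Proposition 1.1, locally uniformly convex by [9, Lemma 5.3], or Fréchet differentiable by [9, Lemmas 7.1 and 7.3]. The discontinuities cannot fill an open subset of the tube by [9, Proposition 5.2]. By the Kadec property, they are discontinuities even in the norm-to-weak sense.

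**Remark 2.4.** In both examples nearest points exist throughout the tube. We do not decide whether weak convexity always implies their existence in a fully 3-convex space.

## 3. Weakly convex functions

For $\gamma:E\to\mathbb R$ and $r>0$ put $\gamma_r(x)=r\gamma(x/r)$. Given $f:E\to\mathbb R$ and $y\in E$, consider the infimal convolution problem

$$\min_{b\in E}\big(f(b)+\gamma_r(y-b)\big).\tag{1}$$

In the terminology of [9], $f$ is *weakly convex* w.r.t. $\gamma$ if the following holds: whenever $b$ solves (1) for some $r>0$ and $y=b+rv$, it also solves (1) for $r=1$ and $y=b+v$.

Suppose that $\gamma$ is coercive, that is, $\gamma(x)/|x|\to\infty$ as $|x|\to\infty$, and is bounded and uniformly convex on bounded sets. Let $f$ be lower semicontinuous and weakly convex w.r.t. $\gamma$, and let the infimum in (1) be finite for $r=1$ and some $y$. By [9, Theorem 3.6], for $r\in(0,1)$ the solution of (1) is unique and continuous in $y$.

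We call a convex function $\gamma$ *fully 3-convex on bounded sets* if every bounded sequence $\{x_i\}$ with

$$\gamma(x_i)+\gamma(x_j)+\gamma(x_l)-3\gamma\Big(\frac{x_i+x_j+x_l}3\Big)\to0\qquad(i,j,l\to\infty)\tag{2}$$

converges. This property cannot replace uniform convexity in the theorem just quoted.

**Theorem 3.1.** *On every infinite-dimensional superreflexive space $E$ there exist a convex function $\gamma$ and a Lipschitz function $f$ such that*

(*i*) *$\gamma$ is coercive, bounded on bounded sets, strictly convex, and fully 3-convex on bounded sets;*

(*ii*) *$f$ is weakly convex w.r.t. $\gamma$, and (1) has a unique solution for all $r>0$ and $y\in E$;*

(*iii*) *for every $r>0$ this solution, as a function of $y$, is discontinuous on a dense set.*

## 4. A model of infinite radius

For a differentiable convex function $F$ we write

$$D_F(q,p)=F(q)-F(p)-\langle q-p,\nabla F(p)\rangle\ge0.$$

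Elements of $c_0$ and of $\ell_1=c_0^*$ are indexed by $k\ge0$. We denote the unit vectors by $e_k$ and put $\delta_k=2^{-k}$. The set

$$\Xi=\{\xi\in\ell_1\mid \|\xi\|_1\le6,\ \ \xi_i+\xi_j+\xi_k\le\tfrac52\text{ for all distinct }i,j,k\ge1\}$$

is convex and weak* compact. Letting indices tend to infinity, we see that the bound $5/2$ also holds for sums of one or two such coordinates. Hence $\Xi$ is stable under truncation of sequences.

Fix a convex $C^\infty$ function $\beta$ with $\beta=0$ on $(-\infty,0]$ and $\beta'=1$ on $[1,\infty)$. Given numbers $\varepsilon_k>0$ and $\kappa_k\ge0$ with $\sum\kappa_k\le1$, define

$$h_0(\sigma)=\frac{\kappa_0\sigma^2}2,\qquad h_k(\sigma)=\frac{\kappa_k\sigma^2}2+\varepsilon_k\beta\Big(\frac{\sigma-1}{\varepsilon_k}\Big)\quad(k\ge1).\tag{3}$$

For $\xi\in c_0$ put $h(\xi)=\sum h_k(\xi_k)$. Then $\nabla h(\xi)=(h_k'(\xi_k))_k\in\ell_1\subset c_0$.

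A *model of radius* $R\in(0,\infty]$ consists of such a function $h$, a 6-Lipschitz function $\varphi:c_0\to\mathbb R$, and a mapping $\xi:(0,R)\times c_0\to\Xi$. With the notation

$$v(t,x)=\nabla h(\xi(t,x)),\qquad b(t,x)=x-tv(t,x),$$

two conditions are required.

**(M1)** For all $t,r\in(0,R)$ and $x,u\in c_0$ there is $\zeta\in\Xi$ such that

$$\varphi(b+u)-\varphi(b)\ge\langle\zeta,u\rangle+rD_h(\zeta,\xi),\tag{4}$$

where $b=b(t,x)$ and $\xi=\xi(t,x)$.

**(M2)** If $t\in(0,R)$ and $k\ge t$, then the $k$-th coordinate of $v(t,\delta_ke_0)$ is at least $1$.

Condition (M1) will give weak convexity, and (M2) will give discontinuity.

**Lemma 4.1.** *There exists a model of radius $\infty$.*

**Proof.** Take $\kappa_k=0$ for all $k$, and $\varepsilon_k=\delta_k/(4k)\le1/8$ for $k\ge1$. Write $\sigma^\pm=\max\{\pm\sigma,0\}$. The functions

$$m^-(x)=\sup_{j\ge1}x_j^-,\qquad m_k^\pm(x)=\sup_{j\ge1,\ j\ne k}x_j^\pm$$

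are subadditive on $c_0$. Put $g=-m^-$ and, for $k\ge1$,

$$g_k(x)=x_k+\varepsilon_k(x_k+k)-m_k^-(x)-2m_k^+(x)-|x_0-\delta_k|,\qquad\Delta_k=g_k-g.$$

Since $m^-(x)\le x_k^-+m_k^-(x)$, for distinct $k,l\ge1$ we have

$$\Delta_k(x)\le2x_k^+-2x_l^++\frac{\delta_k}4-|x_0-\delta_k|.$$

Adding the same inequality with $k$ and $l$ interchanged, we get

$$\Delta_k(x)+\Delta_l(x)\le\frac{\delta_k+\delta_l}4-|\delta_k-\delta_l|<0.\tag{5}$$

So at each point at most one $\Delta_k$ is nonnegative. In particular, $\varphi=\max\{g,\sup_kg_k\}$ is finite. It is 6-Lipschitz because $g$ and all $g_k$ are. Now fix $t>0$ and $x,u\in c_0$.

*Case 1: $\Delta_k(x)\le0$ for all $k$.* Put $\xi(t,x)=0$. Then $b=x$, $\varphi(b)=g(b)$, and

$$\varphi(b+u)-\varphi(b)\ge-m^-(u)=\langle\zeta,u\rangle,$$

where $\zeta$ is $0$ or one of the $e_i$. Since $D_h(\zeta,0)=0$, inequality (4) holds for every $r$.

*Case 2: $\Delta_k(x)>0$ for some $k$.* The function $\sigma\mapsto\Delta_k(x-\sigma e_k)$ is continuous and decreases with slope at most $-\varepsilon_k$. Let $\sigma_*>0$ be its zero, and put $s=\min\{1,\sigma_*/t\}$. Choose $\lambda\in[0,1]$ with $\beta'(\lambda)=s$, taking $\lambda=1$ if $s=1$. Put

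$$\xi(t,x)=(1+\lambda\varepsilon_k)e_k,$$

so that $v=se_k$ and $b=x-tse_k$. Then $\Delta_k(b)\ge0$, and $\varphi(b)=g_k(b)$ by (5). If $s<1$, then also $\varphi(b)=g(b)$. We claim that

$$\varphi(b+u)-\varphi(b)\ge(1+\lambda\varepsilon_k)u_k-m_k^-(u)-2m_k^+(u)-|u_0|.\tag{6}$$

If $s=1$ or $u_k\ge0$, this follows from $\varphi(b+u)\ge g_k(b+u)$ and subadditivity. If $s<1$ and $u_k<0$, we use $g$ instead:

$$\varphi(b+u)-\varphi(b)\ge-m^-(u)\ge u_k-m_k^-(u)\ge(1+\lambda\varepsilon_k)u_k-m_k^-(u).$$

The right side of (6) equals $\langle\zeta,u\rangle$ for a vector

$$\zeta=(1+\lambda\varepsilon_k)e_k+e_i-2e_j\pm e_0,$$

where $i,j,k\ge1$ are distinct and the terms with $e_i$, $e_j$ may be absent. Clearly $\zeta\in\Xi$. Moreover, $\zeta_k=\xi_k$ and all other coordinates of $\zeta$ are at most $1$. Hence $D_h(\zeta,\xi)=0$, and (4) holds for every $r$.

Finally, $\Delta_k(\delta_ke_0-\sigma e_k)=\varepsilon_k(k-\sigma)$ for $\sigma\ge0$. So for $x=\delta_ke_0$ we have $\sigma_*=k$, which gives (M2). □

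## 5. A strictly convex model

**Lemma 5.1.** *There exists a model of finite radius in which all $\kappa_k$ are positive.*

**Proof.** *Step 1: smoothing.* Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $\omega_j$, $j\ge0$, be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$. The letter $C$ denotes constants depending only on this density, $\chi$ and $\beta$.

For an $L$-Lipschitz function $F$ on $c_0$ and positive numbers $\tau_j\to0$, the *smoothing of $F$ with widths $\tau_j$* is

$$\widetilde F(x)=\mathbb E\,F\Big(x+\sum_j\tau_j\omega_je_j\Big).$$

Differentiating the densities, we see that all partial derivatives of $\widetilde F$ exist and are continuous on $c_0$. They satisfy

$$\sum_j|\partial_j\widetilde F|\le L,\qquad|\partial_i\partial_j\widetilde F|\le\frac{CL}{\tau_j},\qquad|\partial_j\widetilde F|\le\frac{C\sup|F|}{\tau_j},\qquad|\partial_i\partial_j\widetilde F|\le\frac{C\sup|F|}{\tau_i\tau_j}.\tag{7}$$

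*Step 2: the function $\varphi$.* Let $a\in(0,1/8]$ be a small constant, to be fixed below. Put

$$a_j=a\delta_j^3,\qquad\kappa_j=\varepsilon_j=a_j^3.$$

The function $\Gamma(x)=\sup_{j\ge1}x_j^+-\sup_{j\ge1}x_j^-$ is 2-Lipschitz. In each single coordinate it is nondecreasing and 1-Lipschitz. Let $S_c(\sigma)=\operatorname{sign}(\sigma)(|\sigma|-c)^+$. Define $\Gamma_0(x)=\Gamma\big((S_{a_j}x_j)_j\big)$. For $k\ge1$ define $\Gamma_k(x)=\Gamma(x')$, where

$$x'_k=x_k,\qquad x'_j=S_{a_j+a_k}x_j\quad(j\ne k).$$

Then $|\Gamma_k-\Gamma_0|\le2a_k$. Let $\psi_k$, $k\ge0$, be the smoothing of $\Gamma_k$ with widths $a_j$. It does not depend on $x_0$, and

$$0\le\partial_j\psi_k\le1,\qquad\sum_j\partial_j\psi_k\le2.\tag{8}$$

For $k\ge1$ put

$$d_k(x)=\max\Big\{|x_0-\delta_k|,\ \sup_{j\ge1,\ j\ne k}|x_j|\Big\},\qquad T_k=\{x\mid d_k(x)<a_k\}.$$

On $T_k$ we have $\psi_k(x)=\mathbb E(x_k+a_k\omega_k)=x_k$.

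Let $\Theta_k$ be the smoothing of $\chi(4d_k/a_k)$ with widths $\tau_j=a_ka_j$. It does not depend on $x_k$. It equals $1$ where $d_k\le a_k/8$ and vanishes where $d_k\ge5a_k/8$.

The functions $\chi_k(\sigma)=\chi(8(\sigma-\delta_k)/\delta_k)$ are supported in the disjoint intervals $I_k=[3\delta_k/4,\,5\delta_k/4]$, and $\chi_k(x_0)=1$ for $x\in T_k$. Define

$$F_k(x)=\chi_k(x_0)\big(\psi_k(x)-\psi_0(x)\big),\qquad W_k(x)=\varepsilon_k\Theta_k(x)\,x_k\chi(x_k),$$

$$\varphi=\psi_0+\sum_{k\ge1}(F_k+W_k).$$

Note that

$$\varphi(x)=x_k+W_k(x)\qquad\text{for }x\in T_k.\tag{9}$$

By (7), the functions $F_k$ and $W_k$, their derivatives $\partial_j$ and their derivatives $\partial_i\partial_j$ are all bounded by $C\delta_k/(a_ia_j)$. So the series can be differentiated twice term by term. The resulting derivatives are continuous on $c_0$, and

$$|\partial_i\partial_j\varphi|\le\frac C{a_ia_j}\qquad(i,j\ge0).\tag{10}$$

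Further, $|\partial_0F_k|\le Ca_k/\delta_k$ and $\sum_j|\partial_jW_k|\le C\varepsilon_k/a_k$. Fix $a$ so small that both bounds are at most $1/2$ for all $k$.

For fixed $x_0$, the function $\psi_0+\sum F_k$ is a convex combination of two of the $\psi_k$. Hence (8) shows that $\nabla\varphi=(\partial_j\varphi)_j$ takes values in $\Xi$. In particular, the continuous function $\varphi$ is 6-Lipschitz on finitely supported sequences, and so on $c_0$. From (7)–(9) we also get, for $k\ge1$,

$$\partial_k\varphi\le1\ \text{ outside }T_k;\qquad|\partial_k^2\varphi|\le C\varepsilon_k,\quad|\partial_j\partial_k\varphi|\le\frac{C\varepsilon_k}{a_k}\ \text{ on }T_k.\tag{11}$$

*Step 3: inequality (4) in finite dimensions.* In this step $\varphi$ and $h$ are restricted to $X_N=\operatorname{span}\{e_0,\dots,e_N\}$. Then $\nabla\varphi$ takes values in the compact convex set $\Xi_N=\Xi\cap X_N$.

The Jacobian matrix of $\nabla h\circ\nabla\varphi$ is $\Lambda Q$, where $Q$ is the Hessian of $\varphi$ and $\Lambda$ is diagonal with entries $\Lambda_j=h_j''(\partial_j\varphi)>0$. By (11), $\Lambda_j=\kappa_j$ with at most one exception: at a point of $T_k$ we only know that $\Lambda_k\le C/\varepsilon_k$. Therefore (10) and (11) give

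$$\sum_{i,j}\Lambda_i\Lambda_jQ_{ij}^2\le C\sum_{i,j}a_ia_j+C\sup_k\frac{\varepsilon_k}{a_k^2}\sum_j\kappa_j+C\le C_1^2,$$

with $C_1$ independent of $N$ and of the point. Since $\Lambda Q$ is similar to $\Lambda^{1/2}Q\Lambda^{1/2}$, its spectral radius is at most $C_1$.

Put $R=\min\{1/3,1/C_1\}$, and let $r\in(0,R)$. The mapping

$$b\mapsto b+r\nabla h(\nabla\varphi(b))\tag{12}$$

is a local diffeomorphism at bounded distance from the identity. It is therefore proper, hence a covering of $X_N$, hence bijective.

Fix $b\in X_N$, and put $\xi=\nabla\varphi(b)$ and $v=\nabla h(\xi)$. The conjugate function $h^*$ on $X_N$ is smooth and superlinear, and $\nabla h^*=(\nabla h)^{-1}$. So the function $u'\mapsto\varphi(b+u')+rh^*(v-u'/r)$ attains its minimum. At a minimizer $u'$, the points $b+u'$ and $b$ have the same image under (12). Thus $u'=0$ is the minimizer:

$$\varphi(b+u')+rh^*(v-u'/r)\ge\varphi(b)+rh^*(v)\qquad\forall u'\in X_N.\tag{13}$$

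Given $u\in X_N$, let $\zeta$ minimize $\langle\zeta,u\rangle+rD_h(\zeta,\xi)$ over $\Xi_N$, and put $u'=r(v-\nabla h(\zeta))$. The optimality condition says that $\zeta$ maximizes $\langle\cdot,u'-u\rangle$ over $\Xi_N$. By the mean value theorem,

$$\varphi(b+u')\le\varphi(b+u)+\langle\zeta,u'-u\rangle.$$

Insert this into (13), together with the identities

$$h^*(v)=\langle\xi,v\rangle-h(\xi),\qquad h^*(v-u'/r)=\langle\zeta,v-u'/r\rangle-h(\zeta).$$

The result is (4).

*Step 4: passage to $c_0$.* Let $b,u\in c_0$, and apply Step 3 to their truncations. The corresponding vectors $\xi^N$ converge to $\nabla\varphi(b)$ coordinatewise. A subsequence of the corresponding $\zeta^N$ converges weak* to some $\zeta\in\Xi$. Since $D_h$ is a sum of nonnegative terms, Fatou's lemma applies. So (4) holds for every $b\in c_0$ with $\xi=\nabla\varphi(b)$.

To obtain (M1), it remains to solve

$$v=\nabla h(\nabla\varphi(x-tv))\tag{14}$$

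for each $(t,x)$ and to put $\xi(t,x)=\nabla\varphi(x-tv)$.

Let $J=I_k$ if $x_0\in I_k$, and $J=\{x_0\}$ if $x_0$ lies in no $I_k$. Let $\Pi:c_0\to c_0$ replace the coordinate with index $0$ by its nearest point in $J$. The mapping $v\mapsto\nabla h(\nabla\varphi(\Pi(x-tv)))$ has continuous coordinates. By (11), its $j$-th coordinate is bounded by $6\kappa_j$, except that for $J=I_k$ the $k$-th is bounded by $1+6\kappa_k$. So it maps $c_0$ continuously into a compact convex set, and by Schauder's theorem it has a fixed point $v$.

If $x_0-tv_0\notin J$, then the coordinate of $\Pi(x-tv)$ with index $0$ is an endpoint of $J$. There $\partial_0\varphi=0$. Hence $v_0=0$ and $x_0-tv_0\in J$, a contradiction. Thus $v$ solves (14).

For $x=\delta_ke_0$, $k\ge1$, we choose $v=(1+\kappa_k(1+\varepsilon_k))e_k$. Since $t<1/3$, the function $\varphi$ coincides with $u\mapsto(1+\varepsilon_k)u_k$ near $x-tv$. So this $v$ solves (14), and (M2) holds. □

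## 6. Transfer to a superreflexive space

In this section $(Y,|\cdot|)$ is an infinite-dimensional uniformly convex and uniformly smooth Banach space. We fix $\eta\in(0,1]$ and a model of radius $R$.

Choose a normalized basic sequence $\{y_i\}\subset Y$, and extend its coefficient functionals to a bounded sequence $\{y_i^*\}\subset Y^*$. Pass to a subsequence along which $y_i^*$ converges weakly. The limit annihilates all $y_i$, so after subtracting it we may assume that $\{y_i^*\}$ is weakly null. A seminormalized weakly null sequence has a basic subsequence (the Bessaga–Pełczyński principle, see [5]). So we may also assume that $\{y_i^*\}$ is basic.

By the Gurarii–James theorem [10], a normalized basic sequence in a superreflexive space satisfies $|\sum c_iy_i|\le C(\sum|c_i|^\rho)^{1/\rho}$ for some $C$ and $\rho>1$. By duality, there are $L$ and $s\in(1,\infty)$ such that

$$|y_i^*|\le L,\qquad\sum_i|\langle p,y_i\rangle|^s\le L|p|^s\quad\forall p\in Y^*.\tag{15}$$

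Relabel the system as $y_{n,k},y_{n,k}^*$ with $n\ge1$, $k\ge0$, so that the $n$-th block uses only indices $i\ge n$. Define $\pi_n:Y\to c_0$ by $\pi_ny=(\langle y_{n,k}^*,y\rangle)_k$. With $\theta_n=2^{-n}\eta/(6L)$ put

$$f(y)=\sum_n\theta_n\varphi(\pi_ny),\qquad K=\Big\{\sum_n\theta_n\pi_n^*\xi^n\ \Big|\ \xi^n\in\Xi\Big\}.$$

The function $f$ is $\eta$-Lipschitz. The set $K$ is convex, contains $0$, and lies in the ball of radius $\eta$. It is weakly compact, being a continuous image of the product of the weak* compact sets $\Xi$.

For $p\in Y^*$ put $p^{(n)}=(\langle p,y_{n,k}\rangle/\theta_n)_k$ and $H_n(p)=h(p^{(n)})$. If $p=\sum\theta_n\pi_n^*\xi^n\in K$, then $p^{(n)}=\xi^n$. By (15), at most $L(2|p|/\theta_n)^s$ coordinates of $p^{(n)}$ exceed $1/2$. So the sum of the terms containing $\beta$ is locally finite. Consequently $H_n$ is a convex $C^1$ function with

$$H_n(0)=0,\qquad|\nabla H_n(p)|\le C_n(1+|p|)^s.$$

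If $Y$ is separable, let $\{z_j\}_{j\ge1}$ be dense in the unit ball of $Z=\bigcap_n\ker\pi_n$. Otherwise let all $z_j=0$. Put $d(p)=\operatorname{dist}(p,K)^2$ and

$$H(p)=\alpha\,d(p)+\alpha\sum_j2^{-j}\langle p,z_j\rangle^2+\sum_n\alpha_n\theta_nH_n(p).\tag{16}$$

Here $\alpha,\alpha_n\in(0,1]$ are chosen so small that $\sum\alpha_n\theta_nC_n<\infty$ and

$$0\le H(p)\le\eta\qquad\text{for }|p|\le10.\tag{17}$$

Let $P_Kp$ be the point of $K$ nearest to $p$, and put $\nu(p)=p-P_Kp$. The convex function $d$ is majorized by $|\cdot-P_Kp|^2$, with equality at $p$. Hence $d$ is Fréchet differentiable, and $\nabla d(p)$ is the gradient of $|\cdot|^2$ at $\nu(p)$. Thus $H$ is convex, of class $C^1$, and bounded on bounded sets.

**Remark 6.1.** If $Y$ is separable and all $\kappa_k>0$, then $H$ is strictly convex. Indeed, suppose that all quadratic forms occurring in (3) and (16) vanish at $q$. Then $q$ annihilates $Z$, so it lies in the closed span of the basic sequence $\{y_i^*\}$. It also annihilates all $y_i$, so $q=0$.

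For $t\in(0,R)$ and $y\in Y$ define

$$p(t,y)=\sum_n\theta_n\pi_n^*\,\xi(\alpha_nt,\pi_ny)\in K,\qquad V(t,y)=\nabla H(p(t,y)),\qquad B(t,y)=y-tV(t,y).$$

**Lemma 6.2.** (*i*) *For all $t,r\in(0,R)$ and $y,u\in Y$ there is $q\in K$ such that, with $B=B(t,y)$ and $p=p(t,y)$,*

$$f(B+u)-f(B)\ge\langle q,u\rangle+rD_H(q,p).\tag{18}$$

(*ii*) *The set $Y_0=\bigcup_n\ker\pi_n$ is dense in $Y$. For each $y\in Y_0$ there are $y^k\to y$ such that, whenever $t_k\in(0,R)$ are bounded, the sequence $\{V(t_k,y^k)\}$ has no convergent subsequence.*

**Proof.** The first two terms of (16) vanish on $K$ together with their gradients. So for $p,q\in K$

$$\pi_n\nabla H(p)=\alpha_n\nabla h(p^{(n)}),\qquad D_H(q,p)=\sum_n\alpha_n\theta_nD_h(q^{(n)},p^{(n)}).$$

In particular,

$$\pi_nV(t,y)=\alpha_nv(\alpha_nt,\pi_ny),\qquad\pi_nB(t,y)=b(\alpha_nt,\pi_ny).\tag{19}$$

Apply (M1) to $\alpha_nt$, $\alpha_nr$, $\pi_ny$, $\pi_nu$, and let $\zeta^n$ be the resulting vector. Multiplying (4) by $\theta_n$ and summing, we get (18) with $q=\sum\theta_n\pi_n^*\zeta^n$.

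For (*ii*), let $y\in Y$. By the Hahn–Banach theorem, $\operatorname{dist}(y,\ker\pi_n)=\langle q_n,y\rangle$ for some $q_n$ with $|q_n|\le1$ in the closed span of $\{y_i^*\}_{i\ge n}$. These spans decrease to $\{0\}$, so $q_n\to0$ weakly by reflexivity. Hence $Y_0$ is dense.

If $\pi_ny=0$, put $y^k=y+\delta_ky_{n,0}$. Then $\pi_ny^k=\delta_ke_0$. By (19) and (M2),

$$\langle y_{n,k}^*,V(t_k,y^k)\rangle\ge\alpha_n$$

for all large $k$. On the other hand, $y_{n,k}^*\to0$ uniformly on compact sets as $k\to\infty$. □

The next lemma is where the bound $5/2$ in the definition of $\Xi$ is used.

**Lemma 6.3.** *Let $\{p_i\}$ and $\{q_{ijl}\}_{i<j<l}$ be bounded in $Y^*$. Assume that*

$$\max_{m\in\{i,j,l\}}D_H(q_{ijl},p_m)\to0\qquad(i,j,l\to\infty).\tag{20}$$

*Then $\{\nabla H(p_i)\}$ is relatively compact.*

**Proof.** Condition (20) is inherited by subsequences and by each convex summand of $H$.

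We start with the summand $d$. The optimality condition for $P_Kp$ gives $\langle P_Kq-P_Kp,\nabla d(p)\rangle\le0$. Hence

$$D_d(q,p)\ge D_{|\cdot|^2}(\nu(q),\nu(p)).$$

Since $|\cdot|^2$ is uniformly convex on bounded subsets of $Y^*$, we get $\nu(q_{ijl})-\nu(p_m)\to0$ for $m\in\{i,j,l\}$. So $\nu(p_i)$ and $\nu(q_{ijl})$ converge to a common limit $\nu_0$. In particular, $\nabla d(p_i)$ converges.

The gradients of the quadratic forms in (3) and (16) are compact linear operators. The series $\sum\alpha_n\theta_n\nabla H_n$ converges uniformly on bounded sets. It therefore suffices to prove, for fixed $n$, that the vectors

$$\sum_{k\ge1}s_{ik}\,y_{n,k},\qquad s_{ik}=\beta'\Big(\frac{(p_i^{(n)})_k-1}{\varepsilon_k}\Big)\in[0,1],$$

form a relatively compact set.

Suppose they do not. The number of nonzero terms in each of these sums is bounded independently of $i$. So, after passing to a subsequence, there are $c>0$ and increasing indices $k_i$ with $s_{ik_i}\ge c$.

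Consider the function $F(\sigma)=\varepsilon_k\beta((\sigma-1)/\varepsilon_k)$. If $F'(\sigma_0)\ge c$ and $\sigma\le1$, then

$$D_F(\sigma,\sigma_0)=D_F(1,\sigma_0)+F'(\sigma_0)(1-\sigma)\ge c(1-\sigma).$$

By (20), the coordinates of $q_{ijl}^{(n)}$ with indices $k_i,k_j,k_l$ are therefore each at least $1-o(1)$.

On the other hand, $q_{ijl}=P_Kq_{ijl}+\nu_0+o(1)$, and $\langle\nu_0,y_{n,k}\rangle\to0$ as $k\to\infty$ by (15). Since $(P_Kq_{ijl})^{(n)}\in\Xi$, the sum of the same three coordinates is at most $5/2+o(1)$. This is a contradiction. □

## 7. The renorming

Let $(E,|\cdot|)$ and $\varepsilon$ be as in Theorem 2.1. Fix unit vectors $w\in E$ and $w^*\in E^*$ with $\langle w^*,w\rangle=1$. Equip $Y=\ker w^*$ with the norm $\operatorname{dist}(\cdot,\mathbb Rw)$. Then $Y^*$ is isometric to $\{p\in E^*\mid\langle p,w\rangle=0\}$, so $Y$ is uniformly convex and uniformly smooth.

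By uniform convexity we can choose $\eta\in(0,1]$ with $4\eta\le\varepsilon$ so small that

$$|q|\le1,\quad\langle q,w\rangle\ge\frac1{1+5\eta},\quad\langle q,x\rangle=1,\quad|x|\le1+4\eta\quad\Longrightarrow\quad|x-w|\le\frac14.\tag{21}$$

Let $H$ be the function of Section 6. On $Y^*$ consider

$$G_0(p)=|w^*+p|\ge1,\qquad G_1(p)=1+2\eta+H(p).$$

We join these functions by the usual smooth maximum. Take a smooth even convex function $\vartheta$ with $\vartheta(\sigma)=|\sigma|$ for $|\sigma|\ge\eta$, and put

$$\Phi(\sigma,\sigma')=\tfrac12\big(\sigma+\sigma'+\vartheta(\sigma-\sigma')\big).$$

The function $\Phi$ is convex, and its two partial derivatives are nonnegative with sum $1$. It lies between $\max\{\sigma,\sigma'\}$ and $\max\{\sigma,\sigma'\}+\eta/2$, and it equals the maximum when $|\sigma-\sigma'|\ge\eta$. Define

$$G(p)=\Phi(G_0(p),G_1(p))\ \text{ for }|p|<10,\qquad G(p)=G_0(p)\ \text{ for }|p|>6.$$

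The definitions agree on the overlap, where $G_0>5\ge G_1+\eta$ by (17). So $G$ is a convex $C^1$ function, and $G_0\le G\le(1+4\eta)G_0$. On $K$ we have $G_0\le1+\eta\le G_1-\eta$, whence

$$G=G_1,\qquad\nabla G=\nabla H\qquad\text{on }K.\tag{22}$$

For $|p|,|q|<10$, convexity of $\Phi$ gives, with $\lambda(p)=\partial_1\Phi(G_0(p),G_1(p))\in[0,1]$,

$$D_G(q,p)\ge\lambda(p)D_{G_0}(q,p)+(1-\lambda(p))D_H(q,p).\tag{23}$$

Define a function $N$ on $E^*=\mathbb Rw^*\oplus Y^*$ by

$$N(\tau w^*+p)=|\tau|\,G(p/\tau)\quad(\tau\ne0),\qquad N(p)=|p|.$$

It is even and positively homogeneous. It is convex and $C^1$ on each of the half-spaces $\pm\tau>0$, and it equals $|\cdot|$ on the open set $|p|>6|\tau|$. Hence $N$ is locally convex and $C^1$ off the origin. So $N$ is a norm, and $|\cdot|\le N\le(1+4\eta)|\cdot|$.

Since $E$ is reflexive, $N$ is dual to a norm $\|\cdot\|$ on $E$ with $\|x\|\le|x|\le(1+4\eta)\|x\|$. This norm is strictly convex because $N$ is differentiable. We shall use the formula

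$$\nabla N(w^*+p)=\nabla G(p)+\big(G(p)-\langle p,\nabla G(p)\rangle\big)w.\tag{24}$$

**Lemma 7.1.** *The norm $\|\cdot\|$ is fully 3-convex. If $H$ is strictly convex, then it is also Gâteaux differentiable off the origin.*

**Proof.** Let $\|x_i\|\le1$ and $\|x_i+x_j+x_l\|\to3$. Then $\|x_i\|\to1$, and we may assume that $\|x_i\|=1$. Any two cluster points $x,x'$ satisfy $\|2x+x'\|=3$, so they coincide by strict convexity. It therefore suffices to show that every such sequence has a convergent subsequence.

Choose functionals $x_i^*$ and $x_{ijl}^*$ of $N$-norm one which norm $x_i$ and $x_i+x_j+x_l$, respectively. Then $x_i=\nabla N(x_i^*)$, and

$$\langle x_{ijl}^*,x_m\rangle\to1\qquad\text{for }m\in\{i,j,l\}.\tag{25}$$

Suppose first that $|x_i^*|=1$ along a subsequence. There the nonnegative function $N-|\cdot|$ vanishes, so the gradients of the two norms agree and $|x_i|=1$. Since $|x_i+x_j|\ge\|x_i+x_j\|\to2$, this subsequence converges by uniform convexity.

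Otherwise we may assume that $|x_i^*|<1$ for all $i$. After passing to a subsequence and, if necessary, changing all signs, we have

$$x_i^*=\frac{w^*+p_i}{G(p_i)},\qquad G(p_i)>G_0(p_i).$$

The last inequality forces $|p_i|\le6$ and $G_0(p_i)<1+4\eta$. Hence $G(p_i)\le1+5\eta$, and $|x_i-w|\le1/4$ by (21). By (25), for large indices we can write

$$x_{ijl}^*=\tau_{ijl}(w^*+q_{ijl}),\qquad\tau_{ijl}\ge\tfrac12,\quad|q_{ijl}|\le3.$$

Formula (24) gives

$$\tau_{ijl}D_G(q_{ijl},p_m)=1-\langle x_{ijl}^*,x_m\rangle\to0\qquad\text{for }m\in\{i,j,l\}.$$

We may assume that $\lambda(p_i)$ converges to some $\lambda$.

If $\lambda>0$, then $D_{G_0}(q_{ijl},p_m)\to0$ by (23). This means that the normalization of $w^*+q_{ijl}$ in $|\cdot|$ almost norms the $|\cdot|$-unit vector normed by $w^*+p_m$. By uniform convexity of $E^*$, the difference of the two normalized functionals tends to zero. Their values at $w$ are bounded away from zero, so $q_{ijl}-p_m\to0$. Thus $\{p_i\}$ converges, and so does $\{x_i\}$.

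If $\lambda=0$, then (23) gives (20). By Lemma 6.3, the sequence

$$\nabla G(p_i)=\lambda(p_i)\nabla G_0(p_i)+(1-\lambda(p_i))\nabla H(p_i)$$

has a convergent subsequence. By (24), so does $\{x_i\}$.

Finally, let $H$ be strictly convex. Since $G_0$ is strictly convex, (23) shows that $G$ is too. So the unit sphere of $N$ contains no segment in either half-space $\pm\tau>0$. It contains none in the hyperplane $\tau=0$, where $N=|\cdot|$. Thus $N$ is a strictly convex norm, and $\|\cdot\|$ is Gâteaux differentiable off the origin. □

## 8. Proofs of Theorems 2.1 and 2.2

Take the model of Lemma 4.1 for Theorem 2.1 and the model of Lemma 5.1 for Theorem 2.2. Let $R$ be its radius, and let $\|\cdot\|$ be the norm of Section 7. In both theorems assertion (*i*) follows from Lemma 7.1, Remark 6.1 and the differentiability of $N$. Put

$$A=\{y+\sigma w\mid y\in Y,\ \sigma\le-f(y)\}.$$

For $t\in(0,R)$ and $y\in Y$, let $p,V,B$ be as in Lemma 6.2, and define

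$$a(t,y)=B-f(B)w\in A,\qquad z(t,y)=V+\big(G_1(p)-\langle p,V\rangle\big)w.$$

By (22) and (24), $z(t,y)=\nabla N(w^*+p)$ is a unit vector. Writing $a,z$ for short, we claim that

$$\varrho(a+rz,A)=r\qquad\forall r\in(0,R).\tag{26}$$

Let $a'=B+u+\sigma w\in A$, where $u\in Y$, and take $q\in K$ satisfying (18). Then

$$\begin{aligned}\langle w^*+q,\ a+rz-a'\rangle&=-f(B)-\sigma-\langle q,u\rangle+r\big(G_1(p)+\langle q-p,V\rangle\big)\\&\ge f(B+u)-f(B)-\langle q,u\rangle+r\big(G_1(q)-D_H(q,p)\big)\\&\ge rG_1(q)=rN(w^*+q).\end{aligned}$$

So $\|a+rz-a'\|\ge r$, which proves (26).

*Existence of nearest points.* Since $f$ is Lipschitz, there is $c>0$ such that $A-\sigma w+\mathfrak B_{c\sigma}\subset A$ for all $\sigma>0$. Hence

$$\varrho(x+\sigma w,A)\ge\varrho(x,A)+c\sigma\qquad(x\notin A,\ \sigma>0).\tag{27}$$

Let $x=y+\sigma w\in U^R(A)$, where $y\in Y$, and put $t=\varrho(x,A)$. The point $a(t,y)+tz(t,y)$ has $Y$-component $B+tV=y$. By (26) it lies at distance $t$ from $A$. So by (27) it equals $x$, and $a=a(t,y)\in P(x,A)$.

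*Uniqueness.* Let $a'\in P(x,A)$ and $r\in(t,R)$. By (26),

$$r\le\|(r-t)z+(x-a')\|\le(r-t)+t.$$

Strict convexity gives $x-a'=tz$, that is, $a'=a$.

*Weak convexity.* Let $a'\in P(a'+tz',A)$, where $\|z'\|=1$ and $t>0$. This inclusion persists when $t$ is decreased, so we may assume that $t<R$. By what has been proved, $(a',z')=(a(t,y),z(t,y))$ for some $y$. Now (26) shows that $A$ is weakly convex w.r.t. $\mathfrak B_r$ for every $r<R$.

*Discontinuity.* The points $x=y+\sigma w\in U^R(A)$ with $y\in Y_0$ are dense in the open set $U^R(A)$. For such a point take $y^k$ from Lemma 6.2(*ii*), and put $x^k=y^k+\sigma w$. Then $x^k\to x$ and $t_k=\varrho(x^k,A)\to\varrho(x,A)\in(0,R)$. For large $k$, the nearest point to $x^k$ has $Y$-component

$$y^k-t_kV(t_k,y^k).$$

This sequence has no convergent subsequence. Hence $P(\cdot,A)$ is discontinuous at $x$.

For $R=\infty$ this proves Theorem 2.1.

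For Theorem 2.2, let $x=a+tz$ be as above and let $r\in(t,R)$. By (26),

$$r-\|a+rz-x'\|\le\varrho(x',A)\le\|x'-a\|\qquad\forall x'\in E.$$

At $x'=x$ both bounds equal $t$ and have the same Gâteaux derivative, namely the derivative of the norm at $z$. So $\varrho(\cdot,A)$ is Gâteaux differentiable at $x$. It remains to replace $A$ by $(2/R)A$. □

## 9. Proof of Theorem 3.1

Give $E$ an equivalent uniformly convex and uniformly smooth norm. Apply Section 6 with $Y=E$, $\eta=1$ and the model of Lemma 4.1. Let $f$ be the function defined there, and let $\gamma=H^*$ be the conjugate of $H$.

(*i*). We have $H(0)=0$ and $H(p)\ge\alpha\big((|p|-1)^+\big)^2$, so $\gamma$ is bounded on bounded sets. It is coercive because $H$ is bounded on bounded sets. It is strictly convex because $H$ is differentiable.

Let a bounded sequence $\{x_i\}$ satisfy (2). Take $p_i\in\partial\gamma(x_i)$ and $q_{ijl}\in\partial\gamma((x_i+x_j+x_l)/3)$. These families are bounded, $x_i=\nabla H(p_i)$, and

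$$D_H(q_{ijl},p_m)=H(q_{ijl})+\gamma(x_m)-\langle q_{ijl},x_m\rangle.$$

The sum of these three nonnegative numbers over $m\in\{i,j,l\}$ is the expression in (2). By Lemma 6.3, $\{x_i\}$ is relatively compact. By (2) and strict convexity it has only one cluster point, so it converges.

(*ii*). Fix $t>0$ and $y\in E$, and let $p,V,B$ be as in Lemma 6.2. For $r>0$ and $u\in E$ we have

$$\gamma(V-u/r)\ge\langle q,V-u/r\rangle-H(q)\quad\forall q\in E^*,\qquad\gamma(V)=\langle p,V\rangle-H(p).$$

Together with (18), this gives

$$f(B+u)+r\gamma(V-u/r)\ge f(B)+r\gamma(V)\qquad\forall r>0,\ \forall u\in E.\tag{28}$$

So $B$ solves (1) for $r=t$. If $B+u$ is another solution, then (28) is an equality for $r=t$. Subtracting this equality from (28) with $r=2t$, we get

$$2\gamma\Big(V-\frac u{2t}\Big)\ge\gamma(V)+\gamma\Big(V-\frac ut\Big).$$

By strict convexity, $u=0$.

Now let $b$ solve (1) for some $r=t$ and $y=b+tv$. By uniqueness, $b=B(t,y)$ and $v=V(t,y)$. Inequality (28) with $r=1$ shows that $b$ solves (1) for $r=1$ and the point $b+v$. Thus $f$ is weakly convex w.r.t. $\gamma$.

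(*iii*). The solution of (1) is $y-rV(r,y)$. By Lemma 6.2(*ii*), it is discontinuous at every point of the dense set $Y_0$. □
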